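\documentclass[12pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\def\E{{\rm E}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{A critical sampling step for partially hidden diffusion processes with unknown hidden drift}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A stationary one-dimensional diffusion is sampled $n$ times with step $h$, and the values below a known threshold are hidden. The diffusion coefficient is a constant $\theta_1$. Above the threshold the drift is $\theta_2\beta(x)$, where $\beta$ is known and $\beta'(x)\to-1$ as $x\to\infty$. Below it the drift is smooth and unspecified, subject to a small lower bound on the spectral gap and on the probability of being visible. We show that the problem has a critical step $h^*=(\log 2)/(2\theta_2)$. If the steps stay bounded away from $h^*$ from below and $nh\to\infty$, explicit estimators attain the rates $\sqrt n$ for $\theta_1$ and $\sqrt{nh}$ for $\theta_2$, uniformly in the hidden drift, whether or not $h\to0$. If $h>h^*$ is fixed, both parameters can still be estimated at a polynomial rate, but no estimator of either is uniformly $\sqrt n$-consistent. For the Ornstein--Uhlenbeck process, the critical step is the one at which consecutive values have correlation $1/\sqrt2$.
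\end{abstract}

\section{Introduction}
Let $X$ solve the stochastic differential equation
$$
dX(t)=b(X(t))\,dt+\sigma(X(t))\,dW_t ,
$$
where $W$ is a standard Brownian motion. Suppose that $X(ih)$, $i=0,\dots,n$, is recorded only when it exceeds a known threshold $\tau$. Iacus, Uchida and Yoshida (2009) studied this scheme with a parameter $\theta_1$ in $\sigma$ and a parameter $\theta_2$ in $b$. For $h\to0$, $nh\to\infty$ and $nh^2\to0$, they obtained asymptotically normal estimators with rates $\sqrt n$ and $\sqrt{nh}$. Their contrast functions evaluate $b$ and $\sigma$ at visible points only, so the statistician needs no model for the region that is never seen. We ask how far the condition on the step can be relaxed if both this property and the rates are to be kept.

The difficulty is that a path can visit the hidden region between two visible observations. For fixed $h$, every visible transition is therefore affected by the unknown part of the dynamics. The moment conditions of Hansen and Scheinkman (1995) can be localized above $\tau$, but they do not change when the generator is multiplied by a constant, so they leave the time scale undetermined. For fully observed processes the time scale is recovered from eigenfunctions, see Hansen, Scheinkman and Touzi (1998), Kessler and S{\o}rensen (1999), Gobet, Hoffmann and Rei{\ss} (2004) and Chorowski (2018). Those methods use the observations on the whole state space. Among works on incomplete observation, Bibbona and Ditlevsen (2013) treat diffusions killed at a threshold, where no path returns from the other side. Huang (2026) treats nonparametric drift estimation under censoring, with a lower bound carried over from the fully observed experiment. We know of no earlier result on the question above.

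We answer it when $\sigma=\theta_1$ is constant and the visible drift is $\theta_2\beta(x)$ with $\beta'(x)\to-1$ as $x\to\infty$. The limit on the step is
$$
h^*(\theta)=\frac{\log 2}{2\theta_2},
$$
which depends neither on $\tau$ nor on the shape of $\beta$. The positive result comes from an exact moment identity which determines the time scale and holds for every hidden drift and every step. Its summands have finite variance when $h<h^*$. The main result is that the restriction is not a defect of this identity. For $h>h^*$ there are models at which a change of time scale can be masked, to any accuracy at order $n^{-1/2}$, by a smooth compactly supported change of the hidden drift. This holds for the entire record, including the lengths of the hidden runs. The Ornstein--Uhlenbeck process is such a model whenever $\tau$ lies above its mean minus one stationary standard deviation.

Section \ref{sec:model} gives the model, the assumptions and the estimating function. The three theorems are stated in Section \ref{sec:main} and proved in Section \ref{sec:proofs}.

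\section{Observation scheme and assumptions}\label{sec:model}
Put $V=(\tau,\infty)$ and $H=(-\infty,\tau]$. We consider
\begin{equation}\label{sde}
dX(t)=b(X(t))\,dt+\theta_1\,dW_t,\qquad b=\theta_2\beta\ \text{ on }V.
\end{equation}
The parameter $\theta=(\theta_1,\theta_2)$ lies in a compact rectangle $\Theta\subset(0,\infty)^2$ with nonempty interior, and $\bar\theta_2$ is the largest value of $\theta_2$ in $\Theta$. Let $X_i=X(ih)$. For $i=0,\dots,n$ we see $X_i$ if $X_i\in V$, and otherwise we see only that $X_i\in H$. The law of this record is $P^n_{\theta,b}$.

Indicators are written $\chi$. The symbols $P_x$ and $\E_x$ refer to the process started at $x$, and $C$ is a constant whose value may change.

\subsection*{Assumptions}
\begin{enumerate}
\item[A1] The known function $\beta$ is $C^\infty$ on $\mathbf R$, and $\beta'(x)\to-1$ as $x\to+\infty$.
\item[A2] The drift $b$ in \eqref{sde} is $C^\infty$ with bounded derivative. The function $\exp(2\theta_1^{-2}\int_\tau^xb)$ can be normalized to a probability density $m$, and $X$ is stationary with law $\nu(dx)=m(x)dx$.
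\end{enumerate}
The process is then reversible. Let $L$ be its generator and $\lambda_1$ the spectral gap of $-L$ in $L^2(\nu)$. For $c>0$ define
$$
\mathcal M(c)=\{(\theta,b):\ \theta\in\Theta,\ \text{A2 holds},\ \lambda_1\ge c,\ \nu(V)\ge c\}.
$$
Let $\gamma$ be the bottom of the spectrum of $-L$ on $(-\infty,\tau)$ with the Dirichlet condition at $\tau$. The next assumption describes the models at which the lower bound is proved.
\begin{enumerate}
\item[A3] $b'(x)\to-\theta_2$ as $x\to-\infty$, and $\gamma<2\lambda_1$.
\end{enumerate}

For the Ornstein--Uhlenbeck drift $b(x)=-\theta_2x$, put $\varsigma=\theta_1/\sqrt{2\theta_2}$. Here $\lambda_1=\theta_2$, and $x^2-\varsigma^2$ is the positive Dirichlet eigenfunction on $(-\infty,-\varsigma)$, with eigenvalue $2\theta_2$. Hence A3 holds exactly when $\tau>-\varsigma$.

For arbitrary $\beta$, $\tau$ and $\theta$ there is a drift satisfying A2 and A3. Indeed, the min--max principle with the constraint $f(\tau)=0$ gives $\lambda_1\ge\min(\gamma,\gamma_V)$, where $\gamma_V>0$ is the first Dirichlet eigenvalue on $V$. Start from any smooth $b$ with the required slope at $-\infty$, and subtract a large positive bump supported in $(-\infty,\tau-1)$. This leaves $\gamma_V$ unchanged, and the test function $(\tau-x)\wedge1$ shows that it makes $\gamma>0$ as small as we wish. So we can arrange $\gamma\le\lambda_1$.

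\subsection*{The estimating function}
Fix a nonnegative $\varphi\in C_c^\infty(V)$ with $\varphi\beta\not\equiv0$. For $\eta\in\mathbf R$ let
$$
m_\eta(x)=\exp\Big(2\eta\int_\tau^x\beta\Big),\qquad
\tilde\varphi_\eta=\tfrac12\varphi'+2\eta\beta\varphi .
$$
Define a symmetric function $\Psi_\eta$ by setting, for $x\le y$,
\begin{align*}
\Psi_\eta(x,y)={}&2\varphi(x)\iint_{x<u<w<y}\frac{m_\eta(u)}{m_\eta(w)}\,du\,dw\\
&-2\tilde\varphi_\eta(x)\iiint_{x<z<u<w<y}\frac{m_\eta(x)m_\eta(u)}{m_\eta(z)m_\eta(w)}\,dz\,du\,dw .
\end{align*}
It vanishes if either argument is in $H$, so $\Psi_\eta(X_{i-1},X_i)$ is observable. Near the diagonal it equals $\varphi(x)(y-x)^2+O(|y-x|^3)$. With sums over $i=1,\dots,n$, put
$$
\hat\eta_n=-\frac{\sum(\varphi\beta)'(X_{i-1})}{2\sum(\varphi\beta^2)(X_{i-1})},\qquad
\hat\theta_{1,n}=\left(\frac{\big[\sum\Psi_{\hat\eta_n}(X_{i-1},X_i)\big]^+}{h\sum\varphi(X_{i-1})}\right)^{1/2},
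$$
and $\hat\theta_{2,n}=\hat\eta_n\hat\theta_{1,n}^2$. A ratio with zero denominator is set to zero. The statistic $\hat\eta_n$ estimates $\theta_2/\theta_1^2$ from the marginal law, by the first moment condition of Hansen and Scheinkman (1995).

\section{Estimation below and above the critical step}\label{sec:main}
We begin with the identity on which $\hat\theta_{1,n}$ rests.

\begin{theorem}\label{thm:id}
Under A1--A2, with $\eta=\theta_2/\theta_1^2$, for every $h>0$,
$$
\E\,\Psi_\eta(X_0,X_1)=\theta_1^2\,h\,\E\,\varphi(X_0).
$$
\end{theorem}

\begin{theorem}\label{thm:up}
Assume A1. Let $c>0$, $\bar h>0$ and $a\in(1,2]$, with
$$
a\big(1-e^{-2\bar\theta_2\bar h}\big)<1 .
$$
If $h=h_n\le\bar h$ and $nh_n\to\infty$, then, uniformly over $\mathcal M(c)$,
$$
\hat\theta_{1,n}-\theta_1=O_p\big(n^{1/a-1}\big),\qquad
\hat\theta_{2,n}-\theta_2=O_p\big(n^{1/a-1}+(nh_n)^{-1/2}\big).
$$
If $a=2$ and $h$ is fixed, $\sqrt n(\hat\theta_n-\theta)$ has a centered normal limit law under each model in $\mathcal M(c)$.
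\end{theorem}

The choice $a=2$ is allowed exactly when $\bar h<(\log2)/(2\bar\theta_2)$, and it gives the rates $\sqrt n$ and $\sqrt{nh_n}$. For any larger fixed $h$, the errors are $O_p(n^{-s})$ for every $s<e^{-2\bar\theta_2h}$. Thus $\theta$ remains identifiable at every step.

For $v\in C_c^\infty((-\infty,\tau))$ and $\delta\ge0$, let
$$
\theta(\delta)=\big(\theta_1\sqrt{1+\delta},\ \theta_2(1+\delta)\big),\qquad b_\delta=(1+\delta)(b+\delta v).
$$
The lower bound, which is our main result, concerns these models.

\begin{theorem}\label{thm:low}
Let $(\theta,b)$ satisfy A1--A3 with $\theta\in{\rm Int}(\Theta)$, and fix $h>h^*(\theta)$. For every $\epsilon>0$ there is $v\in C_c^\infty((-\infty,\tau))$ such that
\begin{equation}\label{tv}
\limsup_{n\to\infty}\big\|P^n_{\theta(u/\sqrt n),\,b_{u/\sqrt n}}-P^n_{\theta,b}\big\|_{\rm TV}\le\epsilon u
\qquad\text{for all }u>0.
\end{equation}
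Consequently, if $0<c<\min\{\lambda_1,\nu(V)\}$, then for $j=1,2$ and every $M>0$,
\begin{equation}\label{minimax}
\lim_{n\to\infty}\ \inf_{\tilde\theta_n}\ \sup_{(\theta^\circ,b^\circ)\in\mathcal M(c)}
P^n_{\theta^\circ,b^\circ}\big(\sqrt n\,|\tilde\theta_n-\theta^\circ_j|>M\big)=1,
\end{equation}
where the infimum is over all estimators.
\end{theorem}

Drifts satisfying A3 exist for every $\theta$. So, for fixed $h$ and small $c$, uniform $\sqrt n$-consistency over $\mathcal M(c)$ is possible if $2\bar\theta_2h<\log2$ and impossible if $2\bar\theta_2h>\log 2$. We do not settle the case of equality, the exact rate above the critical step, or the smallest asymptotic variance below it.

\section{Proofs}\label{sec:proofs}
We rescale time by the true value of $\theta_1^2$ and keep the letters $b$ and $h$ for the new drift and step. Then
$$
Lf=\tfrac12f''+bf'=\frac{(mf')'}{2m},\qquad b=\eta\beta\ \text{ on }V,\qquad \eta=\theta_2/\theta_1^2,
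$$
and the old product $\theta_2h$ becomes $\eta h$. Let $P_t$ be the semigroup and $p_t(x,y)$ its density with respect to $\nu$. This density is smooth, positive and symmetric.

\begin{lemma}\label{lem:lyap}
Suppose that $b(y)\le-\eta_-y$ for $y\ge y_0\ge0$, where $\eta_->0$, and let $0<A<\eta_-/(1-e^{-2\eta_-t_0})$. Then
$$
\E_x\exp\{A(X(T)^+)^2\}\le C
$$
for all $x\le y_0$ and all stopping times $T\le t_0$, with $C$ depending only on $\eta_-,y_0,A,t_0$.
\end{lemma}

\begin{proof}
Let $A(t)=\eta_-/(1-e^{-2\eta_-(t+\epsilon)})$, with $\epsilon>0$ so small that $A(t_0)>A$. This function decreases and solves $A'=2\eta_-A-2A^2$. Put $z=(y-y_0)^+$ and $U(t,y)=\exp\{A(t)z^2\}$. For $y\ne y_0$,
$$
(\partial_t+L)U\le\big\{A(t)+z^2\big(A'(t)+2A(t)^2-2\eta_-A(t)\big)\big\}U\le A(0)U .
$$
By It\^o's formula, $e^{-A(0)t}U(t,X(t))$ is a nonnegative supermartingale. The claim follows by optional stopping.
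\end{proof}

We also need a bound on $\Psi$. Let $J\subset V$ be a compact interval containing the support of $\varphi$. Fix $\eta_+>0$, and put $\mathcal E(y)=\exp\{\eta_+(y^+)^2\}$ and $d=|y-x|\wedge1$. Uniformly for $\eta'$ in a compact subset of $(0,\eta_+)$,
\begin{equation}\label{psibound}
|\Psi_{\eta'}(x,y)-\varphi(x)d^2|+|\partial_{\eta'}\Psi_{\eta'}(x,y)|
\le Cd^3\{\chi_J(x)\mathcal E(y)+\chi_J(y)\mathcal E(x)\}.
\end{equation}
To see this, take $x\in J$ and $y\ge x$. Both integrands in $\Psi_{\eta'}$ have the form $e^{\eta'\Gamma}$ with $|\Gamma|\le2\int_x^y|\beta|$. This bound is $O(y-x)$ for $y-x\le1$, and it is $(1+o(1))y^2$ as $y\to\infty$. That proves \eqref{psibound} for $y\ge x$. For $y<x$ use symmetry and the Lipschitz continuity of $\varphi$.

\begin{proof}[Proof of Theorem \ref{thm:id}]
Choose $0<\eta_-<\eta<\eta_+$ with $\eta_+<\eta_-/(1-e^{-2\eta_-h})$. By Lemma \ref{lem:lyap}, the variables $\mathcal E(X(T))$ are uniformly integrable over starting points $x\in J$ and stopping times $T\le h$.

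Let $x\in J$, and let $f$ be smooth on $[x,\infty)$ with $|f|+|Lf|\le C\mathcal E$. On $0<t\le h$ we have, in integrated form,
\begin{multline}\label{green}
\frac{d}{dt}\int_x^\infty f\,p_t(x,\cdot)\,d\nu
=\int_x^\infty (Lf)\,p_t(x,\cdot)\,d\nu\\
+\frac{m(x)}2\big\{f'(x)p_t(x,x)-f(x)\,\partial_yp_t(x,x)\big\}.
\end{multline}
For $f$ of bounded support this is integration by parts in the forward equation. For $f$ vanishing near $x$ it is Dynkin's formula, where the localization is removed by uniform integrability. A partition of unity gives the general case.

Write $\Psi=\Psi_\eta$. Since $m$ is proportional to $m_\eta$ on $V$, differentiation gives, for $y\ge x$,
$$
\Phi(x,y):=L_y\Psi(x,y)=\varphi(x)-\tilde\varphi_\eta(x)\int_x^y\frac{m(x)}{m(z)}\,dz,\qquad L_y\Phi=0 .
$$
At $y=x$ we have $\Psi=\partial_y\Psi=0$, $\Phi=\varphi$ and $\partial_y\Phi=-\tilde\varphi_\eta=-(m^2\varphi)'/(2m^2)$. Both $\Psi$ and $\Phi$ are bounded by $C\mathcal E(y)$. Define
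$$
I_\Psi(t)=\E\big[\Psi(X(0),X(t));\,X(t)>X(0)\big],
$$
and define $I_\Phi$ in the same way. Apply \eqref{green} and integrate it against $m(x)dx$. For $\Psi$ the boundary term vanishes, so $I_\Psi'=I_\Phi$. For $\Phi$, symmetry of $p_t$ gives $2\partial_yp_t(x,x)=\frac d{dx}p_t(x,x)$, and hence
$$
I_\Phi'(t)=-\frac14\int\frac{d}{dx}\big\{m(x)^2\varphi(x)p_t(x,x)\big\}\,dx=0 .
$$
As $t\downarrow0$ we have $P_x(X(t)>x)\to1/2$. Uniform integrability then yields $I_\Phi(0+)=\nu(\varphi)/2$ and $I_\Psi(0+)=0$. Therefore $I_\Psi(h)=h\nu(\varphi)/2$. By reversibility $\E\Psi(X_0,X_1)=2I_\Psi(h)=h\nu(\varphi)$, which is the assertion in rescaled time.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:up}]
By compactness, $\Theta$ is covered by finitely many sets with the following property. On each set the rescaled step is at most some $t_0$, and $\eta$ stays in a compact subinterval of some $(\eta_-,\eta_+)\subset(0,\infty)$, where
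$$
a\eta_+<\eta_-/(1-e^{-2\eta_-t_0}).
$$
We work on one such set. All constants below are uniform over it, over the hidden drift and over $h\le t_0$. Lemma \ref{lem:lyap} gives $a'>a$ with
\begin{equation}\label{emom}
\sup_{x\in J}\E_x\,\mathcal E(X_1)^{a'}\le C .
\end{equation}

Let $F_1$ be a functional of the path on $[0,h]$, and let $F_i$ be its shift to $[(i-1)h,ih]$. The spectral gap gives $|{\rm Cov}(F_i,F_j)|\le e^{-\lambda_1(j-i-1)h}\,{\rm Var}\,F_1$ for $i<j$. So the map $F_1\mapsto\sum_{i\le n}(F_i-\E F_i)$ has norm at most $C(n/h)^{1/2}$ in $L^2$. In $L^1$ its norm is at most $2n$. By Riesz--Thorin interpolation, for $1\le s\le2$,
\begin{equation}\label{rt}
\Big\|\sum_{i=1}^n(F_i-\E F_i)\Big\|_s\le Cn^{1/s}h^{-1/2}\|F_1\|_s .
\end{equation}

Since $\nu(V)\ge c$, both $\nu(\varphi)$ and $\nu(\varphi\beta^2)$ are bounded away from zero. The function $\frac12(\varphi\beta)'+\eta\varphi\beta^2=(m\varphi\beta)'/(2m)$ has mean zero. Thus \eqref{rt} with $s=2$ gives
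\begin{equation}\label{eta}
\hat\eta_n-\eta=O_p\big((nh)^{-1/2}\big),\qquad \frac1n\sum\varphi(X_{i-1})=\nu(\varphi)+o_p(1).
\end{equation}

Let $J'\subset V$ be a compact neighborhood of $J$. From a point of $J$, the probability of leaving $J'$ before time $h$ is at most $C_kh^k$ for every $k$, whatever the hidden drift. If there is no exit, then $|X_1-X_0-W_h|\le Ch$. Hence $d_1=|X_1-X_0|\wedge1$ satisfies
$$
\|d_1\|_s\le C_sh^{1/2},\qquad \|d_1^2-W_h^2\|_s\le C_sh^{3/2}
$$
under $P_x$, for all $x\in J$ and $s<\infty$. Put $\Delta_iW=W_{ih}-W_{(i-1)h}$ and
$$
D_i=\Psi_\eta(X_{i-1},X_i)-\varphi(X_{i-1})(\Delta_iW)^2 .
$$
We combine \eqref{psibound}, \eqref{emom} and H\"older's inequality, and use reversibility for the term containing $\chi_J(y)$. This gives, for a small fixed $\epsilon$,
\begin{equation}\label{dbound}
\|D_1\|_a+\Big\|\sup_{|\eta'-\eta|\le\epsilon}|\partial_{\eta'}\Psi_{\eta'}(X_0,X_1)|\Big\|_a\le Ch^{3/2}.
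\end{equation}
By Theorem \ref{thm:id}, $\E D_1=0$. Now write
\begin{multline*}
\sum\{\Psi_{\hat\eta_n}(X_{i-1},X_i)-h\varphi(X_{i-1})\}
=\sum\varphi(X_{i-1})\{(\Delta_iW)^2-h\}\\
+\sum D_i+\sum(\Psi_{\hat\eta_n}-\Psi_\eta)(X_{i-1},X_i).
\end{multline*}
The first sum on the right is a martingale of order $O_p(h\sqrt n)$. The second is $O_p(hn^{1/a})$ by \eqref{rt} and \eqref{dbound}. The third is $O_p((nh)^{-1/2}nh^{3/2})=O_p(h\sqrt n)$ by \eqref{eta} and \eqref{dbound}. It follows that $\hat\theta_{1,n}^2/\theta_1^2=1+O_p(n^{1/a-1})$. Together with \eqref{eta} this gives both rates.

Finally let $a=2$ and let $h$ be fixed. By the mean value theorem, \eqref{dbound} and the ergodic theorem, $\sqrt n(\hat\theta_n-\theta)$ equals $n^{-1/2}\sum f(X_{i-1},X_i)+o_p(1)$ for a centered square integrable $f$ with values in $\mathbf R^2$. The maximal correlations of this stationary sequence decay exponentially. The central limit theorem for such sequences (Ibragimov, 1975) gives the normal limit.
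\end{proof}

From now on the hypotheses of Theorem \ref{thm:low} are in force, and constants may depend on the model and on $h$. Thus $b'\to-\eta$ at both ends of the line, and with $\rho_t=e^{-\eta t}$ we have
\begin{equation}\label{crit}
\rho_h^2/(1-\rho_h^2)<1 .
\end{equation}
Multiplication by $m^{1/2}$ transforms $-L$ into $-\frac12\partial^2+q$, where $q=(b^2+b')/2\sim\eta^2x^2/2$. So $-L$ has simple eigenvalues $0=\lambda_0<\lambda_1<\cdots$ and an orthonormal basis of eigenfunctions $e_k$, whose zeros are isolated. Put
$$
R=x^2+y^2,\qquad Q_t(x,y)=\eta\,\frac{2\rho_txy-\rho_t^2R}{1-\rho_t^2}.
$$
The passage from real to complex time in the next lemma is a standard device for heat kernels, see Davies (1989).

\begin{lemma}\label{lem:ker}
{\rm(i)} The function $t\mapsto p_t(x,y)$ is holomorphic for ${\rm Re}\,t>0$. For all $t_0>0$ and $\epsilon>0$ there are $C$ and a complex disc around $t_0$ such that, for $t$ in the disc and all $x,y$,
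$$
|p_t(x,y)|\le Ce^{Q_{t_0}+\epsilon R},\qquad p_{t_0}(x,y)\ge C^{-1}e^{Q_{t_0}-\epsilon R}.
$$
{\rm(ii)} For each $z$, $\sup_yp_t(z,y)\le C_z(1+t^{-1/2})$ for all $t>0$.

\noindent{\rm(iii)} $\sum_ke^{-\lambda_kt}<\infty$ for $t>0$. For each $s<\infty$ there is $t_s$ with $\|e_k\|_{L^s(\nu)}\le C_se^{\lambda_kt_s}$ for all $k$.
\end{lemma}

\begin{proof}
For every $\epsilon>0$, both $|q-\eta^2x^2/2|$ and $|\log m+\eta x^2|$ are at most $\epsilon x^2+C_\epsilon$. By the Feynman--Kac formula, $\{m(x)m(y)\}^{1/2}p_t(x,y)$ lies between constant multiples of two Mehler kernels
$$
\Big(\frac{\kappa}{2\pi\sinh\kappa t}\Big)^{1/2}\exp\Big\{-\kappa\,\frac{R\cosh\kappa t-2xy}{2\sinh\kappa t}\Big\},
$$
locally uniformly in $t$, with both values of $\kappa$ arbitrarily close to $\eta$. This proves the bounds in (i) for real $t$ near $t_0$.

The expansion $p_t(x,y)=\sum e^{-\lambda_kt}e_k(x)e_k(y)$ gives holomorphy. It also shows that
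$$
|p_t(x,y)|\le\{p_{t_0/2}(x,x)p_{t_0/2}(y,y)\}^{1/2}\quad\text{for }{\rm Re}\,t\ge t_0/2 .
$$
So $|p_t|e^{-Q_{t_0}}$ is at most $Ce^{C'R}$ on a small disc around $t_0$, and at most $Ce^{\epsilon R/2}$ on its real diameter. Apply the two-constants theorem in each half-disc. Close to $t_0$ the harmonic measure of the arc is below $\epsilon/(2C')$, and (i) follows.

Since $q$ is bounded below, $p_t(z,y)\le C_zt^{-1/2}\exp\{\eta y^2-(y-z)^2/(2t)\}$ for $t\le1$. This gives (ii) for small $t$, and the supremum does not increase with $t$.

For (iii), note that $Q_t(x,x)=2\eta\rho_tx^2/(1+\rho_t)$. Hence $p_t(x,x)$ is $\nu$-integrable for every $t$, and it belongs to $L^{s}(\nu)$ for large $t$. Now use $e_k(x)^2\le e^{\lambda_kt}p_t(x,x)$.
\end{proof}

The next lemma is a completeness property of squared solutions. The Wronskian computation behind it is classical in inverse spectral theory, see Borg (1946) and P\"oschel and Trubowitz (1987).

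\begin{lemma}\label{lem:comp}
Fix $z_0<\tau$. For $z<z_0$ let $T_z,T_z'$ be independent copies of the hitting time of $z_0$ from $z$. Let $\Lambda$ be measurable with $|\Lambda(s)|\le Ce^{\gamma s/2}$. If $\E\Lambda(T_z+T_z')=0$ for almost every $z<z_0$, then $\Lambda=0$ almost everywhere on $(0,\infty)$.
\end{lemma}

\begin{proof}
Let $\gamma_0<\gamma_1<\cdots$ be the Dirichlet eigenvalues of $-\frac12\partial^2+q$ on $(-\infty,z_0)$. Domain monotonicity gives $\gamma_0\ge\gamma>0$. Comparison with a harmonic oscillator gives $\gamma_i\le C(i+1)$.

Let $f$ be an eigenfunction for $\gamma_i$, and let $g(z)=m(z)^{1/2}\E e^{-\alpha T_z}$ with $\alpha>0$. Both functions are square integrable, and
$$
f''=2(q-\gamma_i)f,\qquad g''=2(q+\alpha)g .
$$
Near $-\infty$ the functions $|f|$ and $g$ are convex, so $f,f',g,g'$ tend to zero there. The Wronskian $w=f'g-fg'$ satisfies
$$
(w^2)'=-2(\alpha+\gamma_i)\{(f^2)'g^2-f^2(g^2)'\}.
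$$
Integrate over $(-\infty,z_0)$, integrate the last term by parts, and use $f(z_0)=0$. This gives
$$
m(z_0)f'(z_0)^2=-4(\alpha+\gamma_i)\int_{-\infty}^{z_0}(f^2)'g^2\,dz .
$$
In terms of the bounded function $\zeta_i=-4(f^2)'/\{m(z_0)f'(z_0)^2\}$, this reads
$$
\int_{-\infty}^{z_0}\zeta_i(z)\,\E e^{-\alpha(T_z+T_z')}\,\nu(dz)=\frac1{\alpha+\gamma_i}.
$$
By uniqueness of Laplace transforms, mixing the laws of $T_z+T_z'$ with the signed measure $\zeta_i\,d\nu$ gives the measure $e^{-\gamma_is}ds$.

The $L^2(\nu)$ norm of $z\mapsto P(T_z>t)$ is at most $e^{-\gamma t}$. Hence $z\mapsto\E e^{\gamma T_z/2}$ is in $L^2(\nu)$, and Fubini's theorem applies to $\Lambda$. We obtain $\int_0^\infty\Lambda(s)e^{-\gamma_is}ds=0$ for every $i$. The Laplace transform of $\Lambda$ is bounded and holomorphic on ${\rm Re}\,\alpha>3\gamma/4$. As $\sum1/\gamma_i=\infty$, its zeros violate the Blaschke condition, so it vanishes identically.
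\end{proof}

We now cut the record into blocks. Let
$$
N=\min\{i\ge1:X_i\in V\},\qquad \xi=(X_0,N,X_N),\qquad \E_V[\,\cdot\,]=\E[\,\cdot\,;X_0\in V].
$$
Let $\mathcal H$ be the real Hilbert space of functions of $\xi$ with inner product $\langle\psi,\psi'\rangle=\E_V[\psi\psi']$.

The operator $\Pi=\chi_HP_h\chi_H$ on $L^2(H,\nu)$ is compact and nonnegative definite, and its kernel is positive. Its largest eigenvalue $\omega$ therefore has a positive eigenfunction, and
\begin{equation}\label{omega}
e^{-\gamma h}\le\omega<1 .
\end{equation}
The first inequality holds because $\Pi$ dominates the semigroup killed at $\tau$. The second holds because $P_h$ preserves the norm of constant functions only.

By Lemma \ref{lem:ker}(i), $p_h$ is bounded on $V\times H$. For $l\ge1$ we have $P_x(N>l)=\int_Hp_h(x,\cdot)\,\Pi^{l-1}1\,d\nu$, and so
\begin{equation}\label{tail}
P_x(N>l)\le C\omega^l\qquad(x\in V,\ l\ge0).
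\end{equation}
If $\iota=\min\{i\ge0:X_i\in V\}$, reversibility gives
\begin{equation}\label{entrance}
P(\iota=l,\ X_\iota\in dx)=P_x(N>l)\,\nu(dx)\qquad(x\in V).
\end{equation}

Put $\dot\ell=\partial_t\log p_t|_{t=h}$ and $g_v=\frac12v'+bv=(mv)'/(2m)$, and define
$$
S=\E_V\Big[h\sum_{i=1}^N\dot\ell(X_{i-1},X_i)\,\Big|\,\xi\Big],\qquad
S_v=\E_V\Big[\int_0^{Nh}g_v(X(t))\,dt\,\Big|\,\xi\Big].
$$
After rescaling $v$ along with time, the model $(\theta(\delta),b_\delta)$ has generator $(1+\delta)(L+\delta v\,\partial)$. Let $\bar Z_\delta(\xi)$ be its likelihood ratio for $\xi$ given $X_0$, relative to $\delta=0$.

\begin{lemma}\label{lem:score}
$S$ and $S_v$ belong to $\mathcal H$, and $(\bar Z_\delta-1)/\delta\to S-S_v$ in $\mathcal H$ as $\delta\downarrow0$.
\end{lemma}

\begin{proof}
We first show that $\Xi=\sum_{i=0}^N(1+X_i^2)$ has an exponential moment under $\E_V$. Lemma \ref{lem:ker}(i) gives
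$$
p_h(x,y)m(y)\le C_\epsilon\exp\Big\{-\frac{\eta(y-\rho_hx)^2}{1-\rho_h^2}+\epsilon R\Big\}.
$$
Take $s_0>0$ small and then $\epsilon$ much smaller. A Gaussian integration gives $\E_xe^{s_0X_1^2}\le Ce^{\vartheta s_0x^2}$ with $0<\vartheta<1$. By Jensen's inequality, $\E_xe^{sX_1^2}\le e^{Cs+\vartheta sx^2}$ for $0<s\le s_0$. Thus
$$
\exp\Big\{sX_k^2+(1-\vartheta)s\sum_{i<k}X_i^2-Csk\Big\}
$$
is a supermartingale. It follows that $\E\exp\{s\sum_{i\le k}(1+X_i^2)\}\le Ce^{Csk}$ for all small $s$. The Cauchy--Schwarz inequality on each event $\{N=k\}$, together with \eqref{tail}, gives $\E_Ve^{s\Xi}<\infty$ for small $s$.

By Girsanov's theorem and It\^o's formula, the likelihood ratio of one step is
$$
z_\delta(x,y)=\frac{p_t(x,y)}{p_h(x,y)}\,e^{\delta\int_x^yv}\,
\E^{t}_{x,y}\exp\Big\{-\int_0^t\big(\delta g_v+\tfrac12\delta^2v^2\big)(X(s))\,ds\Big\}.
$$
Here $t=(1+\delta)h$, and $\E^t_{x,y}$ refers to the unperturbed bridge from $x$ to $y$ of length $t$. The quantity $\E^t_{x,y}\int_0^tg_v(X(s))ds$ is continuous in $t$, as one sees from the Feynman--Kac formula and Brownian scaling. Consequently
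$$
\frac{z_\delta(x,y)-1}\delta\to h\dot\ell(x,y)+\int_x^yv-\E^h_{x,y}\int_0^hg_v(X(s))\,ds .
$$
The functions $g_v$, $v$ and $\int_x^yv$ are bounded. So Lemma \ref{lem:ker}(i) and Cauchy's estimate give, for each $\epsilon>0$ and all small $\delta$,
$$
|\dot\ell|\le C_\epsilon e^{\epsilon R},\qquad |z_\delta-1|\le C_\epsilon\delta e^{\epsilon R},\qquad z_\delta\le e^{\epsilon(1+R)} .
$$
In particular $S,S_v\in\mathcal H$. The product $Z_\delta=\prod_{i=1}^Nz_\delta(X_{i-1},X_i)$ satisfies $|Z_\delta-1|\le C_\epsilon\delta Ne^{2\epsilon\Xi}$. For small $\epsilon$, dominated convergence shows that $(Z_\delta-1)/\delta$ converges in $L^2$ to the sum of the one-step limits. The terms $\int_{X_{i-1}}^{X_i}v$ add up to zero, since $X_0$ and $X_N$ are in $V$. Conditioning on $\xi$ proves the lemma.
\end{proof}

Fix $\psi\in\mathcal H$. Run two independent copies of the sampled process, one from $x$ and one from $y$. Let $(\iota,X_\iota)$ and $(\iota',X'_{\iota'})$ be their first visible indices and values, and set
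$$
B_j(x,y)=\E\,\psi\big(X_\iota,\ \iota+j+\iota',\ X'_{\iota'}\big),\qquad j\ge1 .
$$
This is the mean of $\psi$ over blocks which pass through $x$ and, $j$ steps later, through $y$.

Let $F_1$ be a functional of the path on $[0,h]$, with shifts $F_i$. Then
\begin{equation}\label{palm}
\E_V\Big[\psi(\xi)\sum_{i=1}^NF_i\Big]=\E\big[B_1(X_0,X_1)F_1\big],
\end{equation}
provided the left side converges absolutely. To verify this, extend $X$ to a stationary process on $\mathbf R$ and shift the $i$th term back by $i-1$ steps. The sum over $i$ becomes the expectation of $F_1$ times the value of $\psi$ on the block containing $[0,h]$. Given the path on $[0,h]$, the reversed past and the future are independent diffusions from $X_0$ and $X_1$, which gives \eqref{palm}.

The next lemma is the only place where \eqref{crit} is used.

\begin{lemma}\label{lem:B}
{\rm(i)} There is $r\in(1,2)$ such that $\|B_j\|_{L^r(\nu\otimes\nu)}\le Ce^{\gamma jh/2}$ for all $j\ge1$.

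\noindent{\rm(ii)} The function $G(t)=\iint B_1p_t\,d\nu\,d\nu$ is real analytic on $(0,\infty)$, and $\langle\psi,S\rangle=hG'(h)$.
\end{lemma}

\begin{proof}
(i) Under $\E_V$ the block $\xi$ has density $k_j(x,y)$ at $(x,j,y)$ with respect to $\nu\otimes\nu$, where $k_1=p_h$ and
$$
k_j(x,y)=\big(p_h(x,\cdot),\Pi^{j-2}p_h(y,\cdot)\big)_{L^2(H,\nu)},\qquad j\ge2 .
$$
By \eqref{crit} we can choose $\kappa$ with $\eta\rho_h^2/(1-\rho_h^2)<\kappa<\eta$. Let $I=[\tau-1,\tau]$. For $x,y\ge\tau-1$ we have $xy\ge-C(1+|x|+|y|)$, so Lemma \ref{lem:ker}(i) gives $p_h(x,y)\ge C^{-1}e^{-\kappa R}$ there. The spectral theorem gives $(\chi_I,\Pi^l\chi_I)\ge C^{-1}\omega^l$. Therefore
$$
k_j(x,y)\ge C^{-1}\omega^je^{-\kappa R}\qquad(x,y\in V,\ j\ge1).
$$
Choose $r\in(1,2)$ with $\kappa r/(2-r)<\eta$, and write $\psi_j=\psi(\cdot,j,\cdot)$. By H\"older's inequality, with integrals over $V\times V$ against $\nu\otimes\nu$,
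$$
\iint|\psi_j|^r\le\Big(\iint\psi_j^2e^{-\kappa R}\Big)^{r/2}\Big(\iint e^{\kappa Rr/(2-r)}\Big)^{1-r/2}\le C\omega^{-jr/2}.
$$
Jensen's inequality, \eqref{entrance} and \eqref{tail} now yield
$$
\|B_j\|_r^r\le C\sum_{l,l'\ge0}\omega^{l+l'}\omega^{-(l+j+l')r/2}\le C\omega^{-jr/2}.
$$
Part (i) follows from \eqref{omega}.

(ii) Fix $t_0>0$. We show that $|B_1p_t|$ has an integrable majorant for $t$ in a complex disc around $t_0$. On $\{xy<0\}$ we have $Q_{t_0}\le-R/C$. Thus $p_t$ is uniformly bounded there by Lemma \ref{lem:ker}(i), and part (i) suffices.

On $\{xy\ge0\}$ we use H\"older's inequality for the measure $p_h\,d\nu\,d\nu$. For $1<s<2$, Jensen's inequality, \eqref{palm} applied to $|\psi|^s$, and \eqref{tail} give
$$
\iint|B_1|^sp_h\,d\nu\,d\nu\le\E_V[N|\psi|^s]<\infty .
$$
By Lemma \ref{lem:ker}(i), it is then enough that
$$
\exp\{s'Q_{t_0}-(s'-1)Q_h-\eta R+\epsilon R\}
$$
be Lebesgue integrable on $\{xy\ge0\}$ for some $s'>2$ and $\epsilon>0$. By continuity, this holds if $(2Q_{t_0}-Q_h-\eta R)/(\eta R)$ is negative for $0\le xy/R\le1/2$. This ratio is affine in $xy/R$, and its values at the two endpoints are
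$$
-\frac{2\rho_{t_0}^2}{1-\rho_{t_0}^2}+\frac{\rho_h^2}{1-\rho_h^2}-1
\qquad\text{and}\qquad
\frac{2\rho_{t_0}}{1+\rho_{t_0}}-\frac{\rho_h}{1+\rho_h}-1 .
$$
The first is negative by \eqref{crit}, and the second because $\rho_{t_0}<1$. So $G$ is analytic and may be differentiated under the integral sign. Taking $F_1=h\dot\ell(X_0,X_1)$ in \eqref{palm} gives $\langle\psi,S\rangle=hG'(h)$.
\end{proof}

We can now show that the efficient information for the time scale is zero.

\begin{proposition}\label{prop:zero}
$S$ belongs to the closure in $\mathcal H$ of the linear space $\{S_v:v\in C_c^\infty((-\infty,\tau))\}$.
\end{proposition}

\begin{proof}
Let $\psi\in\mathcal H$ be orthogonal to every $S_v$. We must prove that $\langle\psi,S\rangle=0$. All bounds on $B_j$ also hold with $|\psi|$ in place of $\psi$, which justifies the uses of Fubini's theorem below.

\medskip\noindent\emph{Step 1: the orthogonality condition.}
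Put
$$
A(z)=\frac1h\int_0^h\iint B_1(x,y)\,p_t(z,x)\,p_{h-t}(z,y)\,\nu(dx)\nu(dy)\,dt .
$$
This function is $\nu$-integrable. Formula \eqref{palm} with $F_1=\int_0^hg_v(X(t))dt$ gives
$$
0=\langle\psi,S_v\rangle=h\int g_vA\,d\nu=\frac h2\int(mv)'A\,dz .
$$
Since $mv$ ranges over $C_c^\infty((-\infty,\tau))$, the function $A$ equals a constant $A_0$ almost everywhere on $H$.

\medskip\noindent\emph{Step 2: a hidden pause does not change the mean of $\psi$.}
Choose $z_0<\tau$ which is not a zero of any $e_k$. For $s>0$, form a path on $\mathbf R$ that rests at $z_0$ during $[0,s]$. Continue it backwards from $0$ and forwards from $s$ by independent diffusions started at $z_0$. Sample it on the grid $-t+h\mathbf Z$, where $t$ is independent and uniform on $(0,h)$. Let $\Lambda(s)$ be the mean of $\psi$ on the block containing $[0,s]$.

Write $s=jh-u$ with $j\ge1$ and $0<u<h$. The last grid point before $0$ is $-t$. The first grid point after $s$ comes $j$ steps later if $t<u$, and $j+1$ steps later if $t>u$. Therefore $h\Lambda(jh-u)=\mathcal F_j(u)$, where
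\begin{gather}
\mathcal F_j(u)=\int_0^uK_j(t,u-t)\,dt-\int_h^uK_{j+1}(t,h+u-t)\,dt,\label{Fj}\\
K_j(t,t')=\iint B_j(x,y)\,p_t(z_0,x)\,p_{t'}(z_0,y)\,\nu(dx)\nu(dy).\nonumber
\end{gather}
By Lemmas \ref{lem:ker}(ii) and \ref{lem:B}(i), $|K_j(t,t')|\le Ce^{\gamma jh/2}(tt')^{-1/2}$ for $t,t'\le h$. Hence $|\Lambda(s)|\le Ce^{\gamma s/2}$ outside the null set $h\mathbf Z$.

The number $A(z)$ is the mean of $\psi$ in the same construction with no pause and with starting point $z$. If $z<z_0$, the two halves of that path stay hidden until they reach $z_0$, after times $T_z$ and $T_z'$. From then on they are independent diffusions from $z_0$. Given the path, the grid remains uniform after a shift by $T_z$. Thus
$$
A(z)=\E\Lambda(T_z+T_z')\qquad(z<z_0).
$$
Lemma \ref{lem:comp}, applied to $\Lambda-A_0$, gives $\mathcal F_j(u)=hA_0$ for every $j$ and almost every $u\in(0,h)$.

\medskip\noindent\emph{Step 3: continuation beyond one step.}
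Formula \eqref{Fj} defines $\mathcal F_j(u)$ for all $u>0$. We claim that this function is real analytic. By Lemma \ref{lem:ker}(i), $p_t(z_0,y)$ is bounded uniformly in $y$, for $t$ in a complex neighborhood of any compact subset of $(0,\infty)$. So $K_j$ is holomorphic near $(0,\infty)^2$. This settles the second integral in \eqref{Fj}, where both arguments lie between $u$ and $h$.

In the first integral, split off intervals of a fixed small length at the two ends. The middle part is analytic for the same reason. In each end part, use the small argument as the variable of integration. Then $u$ enters only through the other argument, and Lemma \ref{lem:ker}(ii) gives an integrable majorant. This proves the claim, and hence
\begin{equation}\label{const}
\mathcal F_j(u)=hA_0\qquad\text{for all }u>0\text{ and }j\ge1 .
\end{equation}

\medskip\noindent\emph{Step 4: expansion as $u\to\infty$.}
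Let $r'$ be conjugate to $r$, and put $B_{j,k}=\iint B_j(x,y)e_k(x)e_k(y)\,\nu(dx)\nu(dy)$. Lemmas \ref{lem:ker}(iii) and \ref{lem:B}(i) give
\begin{equation}\label{growth}
|B_{j,k}|\le C_ke^{\gamma jh/2}.
\end{equation}
Fix an integer $l$. By Lemma \ref{lem:ker}(iii) for large $t$, and by Lemma \ref{lem:ker}(ii) for bounded $t$,
\begin{gather*}
p_t(z_0,\cdot)=\sum_{k\le l}e^{-\lambda_kt}e_k(z_0)e_k+\mathcal R_t,\\
\|\mathcal R_t\|_{L^{r'}(\nu)}\le C_l(1+t^{-1/2})e^{-\lambda_{l+1}t}.
\end{gather*}
Insert this for both kernels in \eqref{Fj}. Four kinds of terms arise.
\begin{itemize}
\item Two equal modes $k\le l$ contribute
$e_k(z_0)^2\{uB_{j,k}-(u-h)e^{-\lambda_kh}B_{j+1,k}\}e^{-\lambda_ku}$.
\item Two different modes $k,k'\le l$ contribute a linear combination of $e^{-\lambda_ku}$ and $e^{-\lambda_{k'}u}$, because $\lambda_k\ne\lambda_{k'}$.
\item A mode $k\le l$ and a remainder contribute a constant times $e^{-\lambda_ku}$, plus $O(e^{-\lambda_{l+1}u})$. This is because $\int_u^\infty e^{\lambda_kt}\|\mathcal R_t\|_{r'}\,dt=O(e^{(\lambda_k-\lambda_{l+1})u})$.
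\item Two remainders contribute $O(ue^{-\lambda_{l+1}u})$.
\end{itemize}
Thus, with some constants $c_{j,k}$,
$$
\mathcal F_j(u)=\sum_{k\le l}\Big\{u\,e_k(z_0)^2\big(B_{j,k}-e^{-\lambda_kh}B_{j+1,k}\big)+c_{j,k}\Big\}e^{-\lambda_ku}+O\big(ue^{-\lambda_{l+1}u}\big).
$$
Compare this with \eqref{const}, in decreasing order of magnitude. Every coefficient of $ue^{-\lambda_ku}$ must vanish. Since $e_k(z_0)\ne0$ and $l$ is arbitrary,
$$
B_{j,k}=e^{-\lambda_kh}B_{j+1,k}\qquad(j\ge1,\ k\ge0).
$$
For $k\ge1$ we have $\lambda_k>\gamma/2$ by A3. Iterating and using \eqref{growth}, we find
$$
B_{1,k}=\lim_{j\to\infty}e^{-\lambda_kjh}B_{j+1,k}=0\qquad(k\ge1).
$$

For large $t$, the eigenfunction series of $p_t$ converges in $L^{r'}(\nu\otimes\nu)$ by Lemma \ref{lem:ker}(iii). Hence $G(t)=\sum_ke^{-\lambda_kt}B_{1,k}=B_{1,0}$ for large $t$. By Lemma \ref{lem:B}(ii), $G$ is constant on $(0,\infty)$, and $\langle\psi,S\rangle=hG'(h)=0$.
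\end{proof}

It is a familiar principle that zero information excludes regular $\sqrt n$-consistent estimation, see Chamberlain (1986) and van der Vaart (1991). We give a direct argument for the present record.

\begin{proof}[Proof of Theorem \ref{thm:low}]
The record is a function of $(\iota,X_\iota)$ and the $n$ blocks that follow. It suffices to bound the distance between the laws of this larger set of data.

The invariant density $m^\delta$ of the perturbed model is proportional to $m(x)\exp(2\delta\int_\tau^xv)$. So $m^\delta/m$ is constant on $V$, and it tends to $1$ uniformly on $\mathbf R$ as $\delta\to0$. By Scheff\'e's lemma, the law of $(X_0,\dots,X_k)$ converges in total variation for every $k$. Since $\iota<\infty$ almost surely, so does the law of $(\iota,X_\iota)$. At a cost $o(1)$, independent of $n$, we may therefore give $(\iota,X_\iota)$ its unperturbed law in both models.

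By \eqref{entrance} and \eqref{tail}, $X_\iota$ then has a density at most $C_0$ with respect to $\nu|_V$, where $C_0$ does not depend on $v$. Under the perturbed model, the chain of successive visible values preserves the restriction of $m^\delta(x)dx$ to $V$, and hence preserves $\nu|_V$. So every later visible value also has density at most $C_0$.

Apply the chain rule for relative entropy, and bound each conditional entropy by the corresponding chi-square divergence. The relative entropy of the perturbed law with respect to the unperturbed one is at most $C_0n\,\E_V(\bar Z_\delta-1)^2$. For $\delta=u/\sqrt n$, Lemma \ref{lem:score} shows that this tends to $C_0u^2\|S-S_v\|_{\mathcal H}^2$. By Proposition \ref{prop:zero} we can choose $v$ with $C_0\|S-S_v\|_{\mathcal H}^2\le\epsilon^2$. Pinsker's inequality gives \eqref{tv}.

It remains to prove \eqref{minimax}. Since $m^\delta/m\to1$ uniformly, the visible mass converges to $\nu(V)$. By the variational formula, the spectral gap converges to $\lambda_1$. Thus $(\theta(\delta),b_\delta)\in\mathcal M(c)$ for small $\delta$.

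Fix an integer $K$, and choose $D$ so large that the intervals
$$
\big\{x:\ \sqrt n\,|x-\theta_j(kD/\sqrt n)|\le M\big\},\qquad k=1,\dots,K,
$$
are disjoint for large $n$. Apply \eqref{tv} with $\epsilon=1/(DK^2)$. Any estimator falls in one of these intervals, say the $k$th, with $P^n_{\theta,b}$-probability at most $1/K$. Under the model with $\delta=kD/\sqrt n$ this probability is at most $2/K+o(1)$, uniformly over estimators. So the lower limit of the expression in \eqref{minimax} is at least $1-2/K$. Letting $K\to\infty$ ends the proof.
\end{proof}

\end{document}
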